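# Generalization under Covariate Shift beyond the Momentum Barrier: A View from Sketched Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression under covariate shift, accelerated stochastic gradient descent (ASGD) learns the leading $k^*$ eigendirections of the source covariance. For eigenvalues $\lambda_i\asymp i^{-a}$, the known target risk bound allows $k^*$ up to $n^{(2a-1)/a^2}$. This paper gives a source-only estimator that also makes one pass and stores $O(d)$ numbers, and proves two results about it. First, it satisfies a bound of the same form, with fewer logarithmic factors and without a commutativity assumption, for $k^*$ up to $n^{\min\{1,4/(a+2)\}-\varepsilon}$. Second, it is minimax optimal up to constants for every single-point target at once, over a wider range of smoothness. For $a>2$, this range includes problems on which every scalar schedule of step sizes, batch sizes and momenta is polynomially suboptimal.

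## 1 Introduction

Under covariate shift, a model is trained on one input distribution and evaluated on another. SGD-type methods are attractive here because they need no target information, read each sample once, and store a few vectors.

The main result of Anonymous, Theorem 6, bounds the target risk of ASGD with step decay in linear regression. We refer to that paper as [A]. Its bound separates $k^*$ learned directions from the remaining ones, whose bias does not decrease. ASGD is therefore certified as optimal only when the best $k^*$ is admissible. For $\lambda_i\asymp i^{-a}$, this requires $k^*\lesssim n^{(2a-1)/a^2}$.

Wan and Fang (2026) enlarge this range without covariate shift, by storing $q$ approximate eigenvectors at a memory cost of $qd$. Better scheduling has a limit of its own: a classical polynomial argument stops all linear gradient methods at $k^*\approx n^{2/a}$. This leads to the question:

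*Can a one-pass method with the memory of SGD pass this barrier, with a guarantee for every target distribution?*

We show that it can. (1) Section 4 proves a target risk bound for arbitrary source, target and constraint matrices, under an explicit condition on samples and memory. (2) Section 5 derives larger optimality regions and a separation from all linear methods.

The table lists the largest effective dimension $k^*\le d$ for $a>2$ and $1\le q\le n$, up to a factor $n^{\varepsilon}$. For $1<a\le2$, our estimator reaches $n^{1-\varepsilon}$ with $O(d)$ memory.

| Method | Targets | Memory | Largest $k^*$ |
|---|---|---|---|
| [A], Theorem 6 | all | $O(d)$ | $n^{(2a-1)/a^2}$ |
| Wan and Fang (2026) | source only | $O(qd)$ | $n^{(2a-1)/a^2}q^{(a-1)^2/a^2}$ |
| Barrier for linear methods | | unlimited | $n^{2/a}$ |
| **This paper** | all | $O(d)$ | $n^{4/(a+2)}$ |
| **This paper** | all | $O(qd)$ | $n^{4/(a+2)}q^{(a-2)/(a+2)}$ |

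Two ideas give the improvement. A residual feedback loop converts any crude solver for a ridge system into one whose error has the covariance needed for every target. We then precondition about $m$ directions using an $m\times m$ sketched covariance, without storing any eigenvectors. Memory $O(d)$ thus handles about $\sqrt d$ directions, and momentum handles the rest.

## 2 Related Work

**Optimality in Covariate Shift.** Lei et al. (2021) and Pathak et al. (2024) study preconditioned estimators under elliptical constraints. Wu et al. (2022) bound the target risk of SGD. Liu et al. (2025) and [A] treat momentum with step decay and interpret the algorithm as a preconditioner. We adopt their problem class and this interpretation.

**Stochastic Gradient Methods in Linear Regression.** Jain et al. (2018) established acceleration under multiplicative noise. Zhang et al. (2024) reach effective dimension about $n^{2/a}$ when the gradient noise has an iterate-independent bound, which is not assumed here. Yarotsky and Velikanov (2024) study linear methods with memory, and Kelner et al. (2022) give recursive low-memory methods for clustered spectra.

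The closest result is that of Wan and Fang (2026). They also prove that their trade-off is nearly optimal among momentum methods with a fixed identity-plus-low-rank preconditioner and nonincreasing step sizes. Our estimator lies outside that class.

**Sketching and Recursive Solvers.** Several of our ingredients are known:

- Reducing a regularizer by accelerated outer iterations is due to Frostig et al. (2015b) and Lin et al. (2015).
- Our two refinement loops are stochastic forms of iterative refinement, related to streaming SVRG (Frostig et al., 2015a).
- Sketched and recursive preconditioners for stored matrices appear in Chowdhury et al. (2018), Frangella et al. (2023), Dereziński et al. (2025), and Dereziński and Sidford (2025).
- The sketch is that of Ailon and Chazelle (2009), with a guarantee of the type in Cohen et al. (2016).

Our contribution is to make such preconditioning work when samples cannot be revisited and eigenvectors cannot be stored, while controlling the whole error covariance.

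## 3 Problem Formulation and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A^2=v^\top Av$. The letter $C$ denotes absolute constants. Memory is the number of real numbers stored.

### 3.1 Linear Regression under Covariate Shift

We observe i.i.d. source samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. The source and target second-moment matrices are $S$ and $T$. The risk of an estimator $\hat w$ is $\mathbb E\|\hat w-w^*\|_T^2$.

Let $(\lambda_i,e_i)$ be the eigenpairs of $S$ in nonincreasing order, and let $t_{ii}=e_i^\top Te_i$. Let $T_{k:d}=PTP$, where $P$ projects onto $e_{k+1},\dots,e_d$. Define

$$N(\rho)=1+\sum_i\frac{\lambda_i}{\lambda_i+\rho}.$$

### 3.2 Assumptions

**Assumption 1.** $y=x^\top w^*+\epsilon$, with $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\le\sigma^2$.

**Assumption 2.** $\|w^*\|_M\le1$ for a positive definite matrix $M$.

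**Assumption 3.** For some $\psi\ge1$ and every $P\succeq0$, the source satisfies $\mathbb E[xx^\top Pxx^\top]\preceq\psi\operatorname{tr}(SP)S$.

As in [A], these assumptions define the class $\mathcal P=\mathcal P(W_M,S,T)$. A prime denotes conjugation by $M^{-1/2}$. Thus $S'=M^{-1/2}SM^{-1/2}$ and $\|w^*\|_S^2\le\|S'\|$.

### 3.3 Minimax Optimality

**Theorem 1** (Pathak et al., 2024, as stated in Theorem 5 of [A]). *If $\psi\ge3$, every estimator has worst-case risk over $\mathcal P$ at least*

$$\sup_{F\succ0,\ \operatorname{tr}F\le1/\pi^2}\big\langle T',(F^{-1}+nS'/\sigma^2)^{-1}\big\rangle .$$

We also restate Theorem 6 of [A]. For ASGD step sizes $\gamma,\delta$, set $\mu=32(\ln n)^2/((\gamma+\delta)n\ln2)$ and $k^*=\#\{i:\lambda_i>\mu\}$. Treat $\psi$ and $\|S'\|/\sigma^2$ as constants. If $M$ commutes with $S$, the worst-case risk is at most a constant times

$$\frac{\sigma^2}{n}\Big[(\ln n)^2\sum_{i\le k^*}\frac{t_{ii}}{\lambda_i}+\frac{(\ln n)^4}{\mu^2}\sum_{i>k^*}\lambda_it_{ii}\Big]+\|T'_{k^*:d}\|. \tag{1}$$

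The parameter choice in [A] involves an integer $\tilde\kappa\ge1$. With $\tau=\sum_{i>\tilde\kappa}\lambda_i$, it requires $\delta\le\gamma\lesssim1/(\tau\ln n)$ and $\tilde\kappa\operatorname{tr}S/\tau\lesssim n/(\ln n)^3$. Hence it requires

$$\sqrt{\tilde\kappa\operatorname{tr}S/\mu}+\tau/\mu\lesssim n/(\ln n)^3. \tag{2}$$

## 4 Target Excess Risk Upper Bound

Each symbol $\hat S_j$ below denotes the average of $xx^\top$ over a fresh minibatch. Only a product $\hat S_jv$ is formed, which takes $O(d)$ memory. The routine $\mathrm{Solve}_\rho(g)$ approximates $(S+\rho I)^{-1}g$ to constant relative accuracy. It is constructed in Appendices A.3–A.5.

**Algorithm 1** (Sketched preconditioning with residual feedback)

1. Let $g_1$ be the average of $x_iy_i$ over $\lfloor n/2\rfloor$ samples.
2. For $r=1,\dots,R$, set $v_r=\mathrm{Refine}_\mu(g_r;\lfloor n/(8R)\rfloor)$ and $g_{r+1}=\mu v_r$.
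3. Return $\hat w=v_1+\dots+v_R$.

**Subroutine** $\mathrm{Refine}_\rho(g;B)$

1. Set $r_0=g$ and $J=\lceil\log_2(\kappa B)\rceil$.
2. For $j=0,\dots,J-1$, compute $z_j=\mathrm{Solve}_\rho(r_j)$. Then set $r_{j+1}=r_j-(\hat S_j+\rho I)z_j$, with batch size $\lceil2^{-j}B+16\psi N(\rho)\rceil$.
3. Return $\sum_jz_j+r_J/\rho$.

**Parameter Choice.** Choose a threshold $\mu>0$, a switching point $\nu\ge\mu$, and integers $R,L\ge1$. The solver has $L$ levels, and uses the sketch above $\nu$ and momentum below it. With $C_0$ a large absolute constant, set

$$\kappa=8+\frac{8\operatorname{tr}S}{\mu},\qquad\Lambda=\ln(\psi\kappa dn),\qquad\Gamma=(C_0\Lambda)^{2L+5}\kappa^{20/L},$$

$$\mathcal C(\mu,\nu)=\sup_{\mu\le\rho\le\nu}\sqrt{\rho/\mu}\;N(\rho).$$

The algorithm does not use $T$, $M$, or the eigenvectors of $S$. Throughout, $\psi$ and $\operatorname{tr}S$ may be replaced by known upper bounds, and $N$ by a known nonincreasing upper bound. If $\psi,\kappa,d$ are polynomial in $n$, a large constant $L$ makes $\Gamma\le n^\varepsilon$ for large $n$.

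**Theorem 2 (Upper Bound).** *Let $S,T\succeq0$ and $M\succ0$ be arbitrary. Suppose that*

$$n\ge\psi R^3\,\Gamma\,\mathcal C(\mu,\nu). \tag{3}$$

*Then Algorithm 1 makes one pass over at most $n$ samples and uses memory $O(Ld+\Gamma N(\nu)^2)$. With $k^*=\#\{i:\lambda_i>\mu\}$,*

$$\sup_{\mathcal P}\mathbb E\|\hat w-w^*\|_T^2\le\underbrace{C\,\frac{\sigma^2+R\psi\|S'\|}{n}\Big[\sum_{i\le k^*}\frac{t_{ii}}{\lambda_i}+\frac{R^2}{\mu^2}\sum_{i>k^*}\lambda_it_{ii}\Big]}_{\text{Effective Variance}}+\underbrace{2\big\|T^{1/2}(I+S/\mu)^{-R}M^{-1/2}\big\|^2}_{\text{Effective Bias}}. \tag{4}$$

*If $M$ commutes with $S$ and $R=\lceil\log_4n\rceil$, the effective bias may be replaced by $4\|T'_{k^*:d}\|$.*

With $R=\lceil\log_4n\rceil$, both variance terms improve on (1) by a factor $\ln n$. With constant $R$, the bound has no logarithms.

The main gain is condition (3). The square-root condition number is paid only between $\mu$ and $\nu$. If $\Gamma N(\mu)^2\le d$, we may take $\nu=\mu$ within memory $O(Ld)$. The condition then reads $n\ge\psi R^3\Gamma N(\mu)$, whatever the spectrum.

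**Remark 1 (Comparison for Arbitrary Spectra).** Take $\nu=\max\{\mu,\operatorname{tr}S\}$, so that $N(\nu)\le2$. Since $N(\rho)\le1+\sqrt{\tilde\kappa\operatorname{tr}S/\rho}+\tau/\rho$, we have

$$\mathcal C(\mu,\nu)\le1+2\sqrt{\tilde\kappa\operatorname{tr}S/\mu}+\tau/\mu .$$

Thus (3) never asks for more than (2), apart from the overhead $\psi R^3\Gamma$. On spectra that offer no polynomial gain, this overhead is a loss relative to [A].

### 4.1 The Estimator as a Preconditioner

Theorem 2 follows from a matrix inequality that involves neither $T$ nor $M$. Let

$$f_R(\lambda)=\sum_{r=1}^R\frac{\mu^{r-1}}{(\lambda+\mu)^r}\le\min\Big\{\frac1\lambda,\frac R\mu\Big\}.$$

**Theorem 3.** *Under Assumptions 1 and 3 and condition (3), we have $\hat w-w^*=-(I+S/\mu)^{-R}w^*+Z$, where*

$$\mathbb E ZZ^\top\preceq C\,\frac{\sigma^2+R\psi\|w^*\|_S^2}{n}\;Sf_R(S)^2 .$$

For constant $R$, this is the usual guarantee for the preconditioned estimator $f_R(S)\frac1n\sum_ix_iy_i$. That estimator needs the full matrix $S$, whereas Algorithm 1 does not.

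## 5 Optimality Analysis

In this section $\lambda_i\asymp i^{-a}$ with $a>1$, the numbers $\psi\ge3$ and $\sigma>0$ are fixed, and $n^c\le d\le n^{1/c}$ for a fixed $c>0$. Constants may depend on fixed parameters, and $n$ is large. Put

$$\theta=\min\{1,\,4/(a+2)\}.$$

**Corollary 4 (Admissible Effective Dimension).** *Fix $\varepsilon>0$, and let $V\ge d$ and $R\le\ln n$. Theorems 2 and 3 apply with $\mu=k^{-a}$ and memory $O(V)$ provided that $1\le k\le n^{1-\varepsilon}$ and, if $a>2$,*

$$k\le n^{2/a-\varepsilon}\,V^{1/2-1/a}.$$

*In particular, for $1\le q\le n$, memory $O(qd)$ suffices whenever $1\le k\le\min\{d,\,n^{\theta-\varepsilon}q^{1-\theta}\}$.*

The trade-off of Wan and Fang (2026) has the same form, with $\theta$ replaced by the smaller exponent $(2a-1)/a^2$.

**Corollary 5 (Single Point Prediction).** *Let $M=S^{1-s}$, $d\ge n^{1/(sa)}$, and*

$$\max\Big\{\frac1a,\frac{a+2}{4a}\Big\}<s\le2 .$$

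*With $R=1$, $\mu=n^{-1/s}$ and memory $O(d)$, Algorithm 1 is minimax optimal up to a constant for all targets $T=uu^\top$ simultaneously. Writing $u_i=e_i^\top u$, its worst-case risk is of order*

$$\sum_iu_i^2\min\{(n\lambda_i)^{-1},\lambda_i^{s-1}\}. \tag{5}$$

*If $d\ge n^{2/(sa)}$, the conclusion holds for all $1/a<s\le2$.*

Corollary 12 of [A] requires $s>a/(2a-1)$, assumes that $u$ follows a power law, and loses logarithmic factors. As $a\to\infty$, its smoothness threshold tends to $1/2$, while ours tends to $1/4$.

**Corollary 6 (No Shift).** *Let $T=S$ and $\lambda_i(e_i^\top w^*)^2\lesssim i^{-b}$, where $1<b\le a$ and $d\ge n^{1/b}$. Algorithm 1 attains risk $O(n^{-(b-1)/b})$. It uses memory $O(d)$ if $b>(a+2)/4$. Otherwise it uses memory $O(d+n^{2(a/b-2)/(a-2)+\varepsilon})$, for any fixed $\varepsilon>0$.*

This is the minimax rate (Wan and Fang, 2026, Theorem 3.1). Their guarantee with $O(d)$ memory requires $b\ge a^2/(2a-1)$. At $(a,b)=(6,2)$ they use memory of order $dn^{7/25}$, compared with $O(d+n^{1/2+\varepsilon})$ here.

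### 5.1 Separations

A *linear method* uses queries $w_t=\sum_{j<t}c_{tj}g_j$, where $g_j=(x_j^\top w_j-y_j)x_j$ and the $c_{tj}$ are predetermined scalars. It outputs $w_{n+1}$. This class contains ASGD started at zero under every schedule, and allows minibatching, averaging and any number of momentum buffers.

The next result adapts the classical polynomial lower bound (Nemirovsky, 1992) to single point prediction.

**Theorem 7.** *Let $\chi=r+s-1/a>0$, and let $d/n^{2/a}$ exceed a sufficiently large constant. For every linear method there is $\vartheta\in[0,1]$ such that, for*

$$\lambda_i=(i+\vartheta)^{-a},\qquad M=S^{1-s},\qquad T=uu^\top,\qquad u_i=\lambda_i^{(1+r)/2},$$

*its worst-case risk is $\gtrsim n^{-2\chi}$.*

For these instances with $r<1/a$, expression (5) has order $n^{-\chi/s}$. Therefore, when $a>2$, $(a+2)/(4a)<s<1/2$ and $d\ge n^{1/(sa)}$, Algorithm 1 is polynomially better than every linear method. It uses the same parameters for all $\vartheta$. No retuning of ASGD can give Corollary 5 from the same spectral information.

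## 6 Conclusion

A sketched covariance and residual feedback extend the target risk guarantee of ASGD to a polynomially larger effective dimension, with one pass and the same order of memory. The resulting rates pass the limit of linear gradient methods. We do not prove that the exponent $4/(a+2)$ is optimal among all algorithms with $O(d)$ memory, and the analysis assumes exact arithmetic.

## A Proofs of the Upper Bound in Section 4

Section A.2 improves the accuracy of a crude solver. Sections A.3 and A.4 pass from a solver at shift $\rho$ to one at shift $\rho/K$, by momentum and by sketching respectively. Section A.5 assembles the recursion, and Section A.6 proves the theorems.

### A.1 Preliminaries

Set $K=\kappa^{1/L}$ and $\eta=2^{-12}K^{-4}$. For a shift $\rho\ge\mu$, write

$$A=S+\rho I,\qquad H=\rho A^{-1},\qquad G=I-H=SA^{-1}.$$

Then $\rho I\preceq A\preceq\kappa\rho I$ and $\operatorname{tr}G\le N(\rho)$.

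For a random vector, let $[v]_P=(\mathbb E\|v\|_P^2)^{1/2}$ and $[v]=[v]_I$. Every call to a routine uses fresh samples, so guarantees for fixed inputs extend to random inputs by conditioning. All batch sizes below have logarithm $O(\Lambda)$.

For a fixed $v$ and a batch of size $B$, Assumption 3 shows that $\zeta=(\hat S-S)v$ satisfies

$$\mathbb E\zeta=0,\qquad\mathbb E\zeta\zeta^\top\preceq\frac\psi B\|v\|_S^2S,\qquad[\zeta]_{A^{-1}}^2\le\frac{\psi N(\rho)}B\|v\|_S^2. \tag{6}$$

**Definition 1.** A *$\rho$-solver of cost $D$* uses at most $D$ samples and, for every input $g$, returns $v$ with $[v-A^{-1}g]_A\le\frac14\|g\|_{A^{-1}}$.

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). Let $X_1,\dots,X_B$ be i.i.d. positive semidefinite $p\times p$ matrices with $\|X_i\|\le U$ and $\|\mathbb EX_i\|\le1$. For $0<t\le1$,

$$\Pr\Big(\Big\|\frac1B\sum_iX_i-\mathbb EX_1\Big\|>t\Big)\le2p\,e^{-Bt^2/(3U)}. \tag{7}$$

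### A.2 Residual Feedback

In Lemmas 1–5, $\mathrm{Solve}_\rho$ is any $\rho$-solver of cost $D$.

**Lemma 1.** *$\mathrm{Refine}_\rho(g;B)$ uses at most $2B+J(D+17\psi N(\rho))$ samples. It returns $A^{-1}(g+\xi)$, where $\xi=\xi'+\xi''$, $\mathbb E\xi'=0$, and*

$$\mathbb E\xi'\xi'^\top\preceq\frac{4\psi}B\|g\|_{A^{-1}}^2S,\qquad\mathbb E\xi''\xi''^\top\preceq\frac1{B^2}\|g\|_{A^{-1}}^2S .$$

*In particular, $\mathbb E\xi\xi^\top\preceq(10\psi/B)\|g\|_{A^{-1}}^2S$.*

*Proof.* Summing the batch sizes and solver costs gives the sample count.

Let $\zeta_j=(\hat S_j-S)z_j$, so that $r_{j+1}=(r_j-Az_j)-\zeta_j$. The solver guarantee gives $[r_j-Az_j]_{A^{-1}}\le\frac14[r_j]_{A^{-1}}$ and $[z_j]_A\le\frac54[r_j]_{A^{-1}}$. Since $\zeta_j$ is conditionally centered, (6) yields

$$[r_{j+1}]_{A^{-1}}^2\le\Big(\frac1{16}+\frac1{16}\cdot\frac{25}{16}\Big)[r_j]_{A^{-1}}^2\le\frac14[r_j]_{A^{-1}}^2 .$$

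Telescoping gives $A\sum_jz_j=g-r_J-\sum_j\zeta_j$. Hence the output $v$ satisfies

$$Av=g-\sum_j\zeta_j+Sr_J/\rho .$$

Take $\xi'=-\sum_j\zeta_j$ and $\xi''=Sr_J/\rho$. The $\zeta_j$ are martingale differences, so

$$\mathbb E\xi'\xi'^\top\preceq\sum_{j\ge0}\frac{2^j\psi}{B}\cdot\frac{25}{16}\,4^{-j}\|g\|_{A^{-1}}^2S\preceq\frac{4\psi}B\|g\|_{A^{-1}}^2S .$$

By Cauchy–Schwarz, $\xi''\xi''^\top\preceq\rho^{-2}\|r_J\|_S^2S\preceq\kappa^2\|r_J\|_{A^{-1}}^2S$. Take expectations and use $4^{-J}\kappa^2\le B^{-2}$. ∎

For $B\ge10\psi N(\rho)/\eta^2$, the output therefore satisfies

$$[v-A^{-1}g]_A\le\eta\|g\|_{A^{-1}},\qquad[\rho v-Hg]\le\eta\|g\|. \tag{8}$$

When $B$ is omitted, we use $B=\lceil10\psi N(\rho)/\eta^2\rceil$.

The sketch will produce vectors $u$ for which $\|u\|$ is much larger than $\|u\|_G$. A second loop applies $G$ to them accurately.

**Lemma 2.** *There is a routine $\mathrm{Ridge}_\rho$ that uses at most $C\Lambda(D+\psi N(\rho)/\eta^2)$ samples and satisfies $[\mathrm{Ridge}_\rho(u)-Gu]\le\eta\|u\|_G$ for every $u$.*

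*Proof.* Start from $v_0=0$. With batches of size $\lceil64\psi N(\rho)/\eta^2\rceil$, iterate

$$v_{j+1}=v_j+\mathrm{Solve}_\rho\big(\hat S_j(u-v_j)-\rho v_j\big).$$

Let $\Delta_j=v_j-Gu$. The solver's input is $-A\Delta_j+\zeta_j$, where $\zeta_j=(\hat S_j-S)(Hu-\Delta_j)$. Since $HSH\preceq\rho G$, (6) gives

$$[\zeta_j]_{A^{-1}}\le\frac\eta8\big(\sqrt\rho\|u\|_G+[\Delta_j]_A\big).$$

The next error is $A^{-1}\zeta_j$ plus the solver's error. Thus

$$[\Delta_{j+1}]_A\le\frac14[\Delta_j]_A+\frac54[\zeta_j]_{A^{-1}}\le\frac12[\Delta_j]_A+\frac\eta4\sqrt\rho\|u\|_G .$$

Initially $\|\Delta_0\|_A^2\le\kappa\rho\|u\|_G^2$. After $\lceil\log_2(2\kappa/\eta)\rceil$ rounds, the error in the $A$-norm is at most $\eta\sqrt\rho\|u\|_G$. The claim follows from $A\succeq\rho I$. ∎

### A.3 Lowering the Shift by Momentum

Let $\alpha=1-1/K$ and $F=(I-\alpha H)^{-1}$, so $\|F\|\le K$. An *$F$-routine* takes any $h$ and returns $y$ with $[y-Fh]\le\|h\|/64$.

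**Lemma 3.** *One call to an $F$-routine and two calls to $\mathrm{Refine}_\rho$ give a $(\rho/K)$-solver, with the constant $1/4$ improved to $1/8$.*

*Proof.* Let $A_+=S+(\rho/K)I=A(I-\alpha H)$. Then

$$A_+^{-1}g=A^{-1}g+\alpha Hy^*,\qquad y^*=FA^{-1}g .$$

Compute $v_1=\mathrm{Refine}_\rho(g)$, and apply the $F$-routine to $v_1$ to obtain $y$. Compute $v_2=\mathrm{Refine}_\rho(\alpha\rho y)$, and return $v_1+v_2$.

Measure all errors in units of $\|g\|_{A^{-1}}$. By (8), $[v_1-A^{-1}g]_A\le\eta$ and $\sqrt\rho[v_1]\le2$. Since $K\eta\le1/64$,

$$\sqrt\rho[y-y^*]\le\tfrac2{64}+K\eta\le\tfrac3{64},\qquad\sqrt\rho[y]\le2K .$$

Using (8) again, together with $\|\rho z\|_{A^{-1}}\le\sqrt\rho\|z\|$, gives

$$[v_2-\alpha Hy^*]_A\le\tfrac3{64}+2K\eta\le\tfrac5{64}.$$

The total error in the $A$-norm is at most $\frac18\|g\|_{A^{-1}}$. Since $A_+\preceq A$, the same inequality holds with $A_+$ in both norms. ∎

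**Lemma 4.** *There is an $F$-routine making at most $C\sqrt K\ln(eK)$ calls to $\mathrm{Refine}_\rho$.*

*Proof.* We use Polyak's heavy-ball iteration. Put $\beta=1-K^{-1/2}$ and $y_{-1}=y_0=0$, and iterate

$$y_{t+1}=h+\alpha\rho\,\mathrm{Refine}_\rho(y_t)+\beta^2(y_t-y_{t-1}).$$

By (8), the error $\Delta_t=y_t-Fh$ obeys

$$\Delta_{t+1}=(\alpha H+\beta^2I)\Delta_t-\beta^2\Delta_{t-1}+\zeta_t,\qquad[\zeta_t]\le\eta[y_t].$$

Every eigenvalue of $\alpha H+\beta^2I$ lies in $[0,\alpha+\beta^2]=[0,2\beta]$. In each eigendirection, both characteristic roots therefore have modulus $\beta$.

Let $U_t$ solve the homogeneous recursion with $U_{-1}=0$ and $U_0=I$. Then $\|U_t\|\le(t+1)\beta^t$, and these bounds sum to $K$. Also

$$\Delta_t=-(U_t-\beta^2U_{t-1})Fh+\sum_{j<t}U_{t-1-j}\zeta_j .$$

Over any finite run, let $\bar y=\max_t[y_t]$. The last display gives $\bar y\le(1+2K)K\|h\|+K\eta\bar y$, so $\bar y\le6K^2\|h\|$. Consequently

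$$[\Delta_t]\le\big(2K(t+1)\beta^t+6K^3\eta\big)\|h\| .$$

This is at most $\|h\|/64$ for $t=\lceil C\sqrt K\ln(eK)\rceil$. ∎

### A.4 Lowering the Shift by Sketching

Let $\Phi\in\mathbb R^{d\times m}$ with $m\ge N(\nu)$, and put $\Sigma=\Phi^\top S\Phi$ and $G_\nu=S(S+\nu I)^{-1}$. Call a pair $(\Phi,\hat\Sigma)$ with $\hat\Sigma\succeq0$ *good* if

$$\|G_\nu^{1/2}(\Phi\Phi^\top-I)G_\nu^{1/2}\|\le\eta,\qquad\pm(\hat\Sigma-\Sigma)\preceq\eta(\Sigma+\nu I). \tag{9}$$

Both inequalities persist when $\nu$ is replaced by $\rho\ge\nu$. For the first, note that $G^{1/2}$ is a contraction times $G_\nu^{1/2}$.

The next lemma removes the factor $\sqrt K$ from Lemma 4.

**Lemma 5.** *Given a good pair and $\rho\ge\nu$, there is an $F$-routine using at most $C\Lambda(D+\psi m/\eta^2)$ samples.*

*Proof.* Put $\omega=K-1$ and $\varphi(X)=X(I+\omega X)^{-1}$. Then

$$F=K(I+\omega G)^{-1}=K\big(I-\omega G+\omega^2G^{1/2}\varphi(G)G^{1/2}\big). \tag{10}$$

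*Step 1: approximating the last term in the sketch.* Define the computable $m\times m$ matrices

$$\hat G=\hat\Sigma(\hat\Sigma+\rho I)^{-1},\qquad Q=(I+\omega\hat G)^{-1}.$$

Let $Y=G^{1/2}\Phi$ and $E=YY^\top-G$. By (9), $\|E\|\le\eta$ and $\|Y\|^2\le2$.

Apply $X^\top X(X^\top X+\rho I)^{-1}=X^\top(XX^\top+\rho I)^{-1}X$ to $X=S^{1/2}\Phi=A^{1/2}Y$. This gives

$$\Sigma(\Sigma+\rho I)^{-1}=Y^\top(YY^\top+H)^{-1}Y=Y^\top(I+E)^{-1}Y,$$

which is within $4\eta$ of $Y^\top Y$. The second part of (9) gives

$$\|\hat G-\Sigma(\Sigma+\rho I)^{-1}\|=\rho\|(\Sigma+\rho I)^{-1}-(\hat\Sigma+\rho I)^{-1}\|\le2\eta .$$

By the resolvent identity, $\|Q-(I+\omega Y^\top Y)^{-1}\|\le6\omega\eta$.

Next, $Y(I+\omega Y^\top Y)^{-1}Y^\top=\varphi(YY^\top)$, and

$$\varphi(YY^\top)-\varphi(G)=(I+\omega YY^\top)^{-1}E\,(I+\omega G)^{-1}$$

has norm at most $\eta$. Thus $\|YQY^\top-\varphi(G)\|\le13K\eta$, and so

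$$\|G\Phi Q\Phi^\top G-G^{1/2}\varphi(G)G^{1/2}\|\le13K\eta. \tag{11}$$

*Step 2: applying the two factors $G$.* With $B=\lceil20\psi m/\eta^2\rceil$, compute

$$p=h-\rho\,\mathrm{Refine}_\rho(h;B),\qquad z=Q\Phi^\top p,\qquad p'=\mathrm{Ridge}_\rho(\Phi z).$$

Return $y=K(h-\omega p+\omega^2p')$.

By Lemma 1, $p-Gh=-H\xi$. Since $HSH\preceq\rho G$ and $\|h\|_{A^{-1}}^2\le\|h\|^2/\rho$,

$$\mathbb E(p-Gh)(p-Gh)^\top\preceq\frac{10\psi}B\|h\|^2G .$$

We have $\operatorname{tr}G\le m$ and $\operatorname{tr}(\Phi^\top G\Phi)\le2m$. Therefore

$$[p-Gh]\le\eta\|h\|,\qquad[\Phi^\top(p-Gh)]\le\eta\|h\| .$$

Because $\|Q\|\le1$ and $\|G\Phi\|\le\sqrt2$, it follows that $[z]\le2\|h\|$ and

$$[G\Phi z-G\Phi Q\Phi^\top Gh]\le2\eta\|h\| .$$

Lemma 2 gives $[p'-G\Phi z]\le\eta[Yz]\le3\eta\|h\|$. Combining these bounds with (10) and (11),

$$[y-Fh]\le K\big(\omega+\omega^2(5+13K)\big)\eta\|h\|\le19K^4\eta\|h\|\le\|h\|/64 .$$

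The sample count follows from Lemmas 1 and 2. ∎

**Lemma 6.** *Let $m=\lceil CN(\nu)\Lambda^2/\eta^2\rceil$. Using $O(\psi m\Lambda^2/\eta^3)$ samples and memory $O(d+m^2)$, one can construct a pair that is good with probability at least $1-1/(256\kappa^2)$.*

*Proof.* The argument has $O(\Lambda)$ failure events. Give each probability at most $\delta$, chosen so that they sum to at most $1/(256\kappa^2)$ and $\ln(1/\delta)=O(\Lambda)$.

*The sketch.* Let $d'\in[d,2d)$ be a power of two. Take the first $d$ rows of the $d'\times d'$ Walsh–Hadamard matrix with entries $\pm1$. Multiply the rows by independent uniform signs, and call the columns $\phi_1,\dots,\phi_{d'}$. Each $\phi_j$ is a Rademacher vector, and $\frac1{d'}\sum_j\phi_j\phi_j^\top=I$.

Form $\Phi$ from $m$ independent uniform choices of these columns, scaled by $m^{-1/2}$. Only the signs and indices are stored. Products with $\Phi$ and $\Phi^\top$ use the fast Hadamard transform.

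For a unit vector $e$, the variable $e^\top\phi_j$ is 1-subgaussian, so $\mathbb E\exp((e^\top\phi_j)^2/4)\le\sqrt2$. Jensen's inequality in the eigenbasis of $G_\nu$ then gives

$$\mathbb E\exp\big(\|\phi_j\|_{G_\nu}^2/(4N(\nu))\big)\le\sqrt2 .$$

Except with probability $\delta$, all columns thus satisfy $\|\phi_j\|_{G_\nu}^2\le4N(\nu)\ln(2d'/\delta)$. Conditionally on such signs, (7) proves the first part of (9).

*The covariance.* Condition on $\Phi$. The vector $z=\Phi^\top x$ satisfies Assumption 3 with second moment $\Sigma$, and $\|\Sigma\|\le d\operatorname{tr}S$.

Let $\tau_i=2^{\ell-i}\nu$ for $0\le i\le\ell$, where $1\le\ell=O(\Lambda)$ is chosen so that $\tau_0\ge2d\operatorname{tr}S$. Starting from $\Sigma_0=0$, we maintain

$$\pm(\Sigma_i-\Sigma)\preceq\tfrac12(\Sigma+\tau_iI).$$

Given this inequality, $P=(\Sigma_i+\tau_iI)^{-1}$ satisfies $\operatorname{tr}(\Sigma P)\le2m$ and $(\Sigma+\tau_{i+1}I)^{-1}\preceq3P$.

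Put $U=4\psi m/\eta$. Let $\Sigma_{i+1}$ be the average of $zz^\top\mathbf 1\{z^\top Pz\le U\}$ over $\lceil CU\Lambda/\eta^2\rceil$ fresh samples. Its conditional bias satisfies

$$0\preceq\Sigma-\mathbb E\Sigma_{i+1}\preceq U^{-1}\mathbb E[zz^\top Pzz^\top]\preceq\tfrac\eta2\Sigma .$$

After conjugation by $(\Sigma+\tau_{i+1}I)^{-1/2}$, each summand has norm at most $3U$ and mean at most $I$. By (7) with $t=\eta/2$, except with probability $\delta$,

$$\pm(\Sigma_{i+1}-\Sigma)\preceq\eta(\Sigma+\tau_{i+1}I).$$

This continues the induction, and $\hat\Sigma=\Sigma_\ell$ satisfies the second part of (9). Only a constant number of $m\times m$ matrices are held at once. ∎

### A.5 Construction of the Solver

**Lemma 7.** *There is a $\mu$-solver with cost at most $(C\Lambda)^{2L+4}K^{20}\psi\,\mathcal C(\mu,\nu)$ and memory $O(Ld+K^{16}\Lambda^4N(\nu)^2)$.*

*Proof.* Each call first constructs a new pair by Lemma 6. All nested calls share this pair. Condition for now on its being good.

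*Recursion.* Let $\rho_j=\mu K^{L-j}$ for $0\le j\le L$. Since $\rho_0\ge8\|S\|$, the map $g\mapsto g/\rho_0$ is a $\rho_0$-solver of cost $D_0=0$.

Pass from $\rho_j$ to $\rho_{j+1}$ by Lemma 3. Use the $F$-routine of Lemma 5 if $\rho_j\ge\nu$, and that of Lemma 4 otherwise. The costs obey

$$D_{j+1}\le\begin{cases}C\Lambda\,(D_j+\psi K^8m),&\rho_j\ge\nu,\\ C\Lambda^2\sqrt K\,(D_j+\psi K^8N(\rho_j)),&\rho_j<\nu.\end{cases}$$

The product of all the factors $\sqrt K$ is at most $\sqrt{\nu/\mu}$. From a level with $\rho_j<\nu$ onward, it equals $\sqrt{\rho_j/\mu}$. Hence

$$D_L\le(C\Lambda)^{2L}\psi K^8\Big(m\sqrt{\nu/\mu}+\sum_{j<L:\ \rho_j<\nu}\sqrt{\rho_j/\mu}\,N(\rho_j)\Big).$$

Now $m\le CK^8\Lambda^2N(\nu)$, and constructing the pair costs at most $C\psi K^{20}\Lambda^4N(\nu)$. This proves the cost bound. The procedure is well defined, with the same sample count, when the pair is not good.

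*Memory.* Each active level holds $O(1)$ vectors in $\mathbb R^d$. The matrix $Q$ is recomputed from $\hat\Sigma$ when needed and discarded before the next nested call. The total is $O(Ld+m^2)$.

*Removing the conditioning.* Now take $A=S+\mu I$. Replace the final output $v$ by zero whenever $\|v\|>2\|g\|/\mu$. This cannot increase the error, because in that case

$$\|v-A^{-1}g\|_A\ge\|g\|/\sqrt\mu\ge\|A^{-1}g\|_A .$$

After the replacement, the error is always at most $3\kappa\|g\|_{A^{-1}}$. For a good pair, Lemma 3 bounds its root mean square by $\frac18\|g\|_{A^{-1}}$. The unconditional mean squared error is therefore at most

$$\Big(\frac1{64}+\frac9{256}\Big)\|g\|_{A^{-1}}^2\le\frac1{16}\|g\|_{A^{-1}}^2 .$$

∎

### A.6 Proofs of Theorems 2 and 3

Take $\rho=\mu$, $N=N(\mu)$ and $B=\lfloor n/(8R)\rfloor$, and use the solver of Lemma 7, whose cost we denote by $D$. Algorithm 1 reads at most

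$$\frac n2+\frac n4+CR\Lambda(D+\psi N)$$

samples. By (3), this is at most $n$ for large $C_0$. Lemma 7 also gives the memory bound. Since $\mathcal C(\mu,\nu)\ge N$, we have $B\ge n/(16R)\ge40\psi NR^2$.

*Proof of Theorem 3.* Let $\bar\sigma^2=\sigma^2+\psi\|w^*\|_S^2$ and $\xi_0=g_1-Sw^*$. Assumptions 1 and 3 give $\mathbb E\xi_0=0$ and $\mathbb E\xi_0\xi_0^\top\preceq(3\bar\sigma^2/n)S$.

By Lemma 1, $v_r=A^{-1}(g_r+\xi_r)$ and $g_{r+1}=H(g_r+\xi_r)$. Unroll this recursion and use $Sf_R(S)=I-H^R$ to get

$$\hat w-w^*=-H^Rw^*+Z,\qquad Z=f_R(S)\xi_0+\sum_{r=1}^Rf_{R-r+1}(S)\xi_r .$$

Put $\gamma_r=[g_r]_{A^{-1}}$. Lemma 1 gives $[\xi_r]_{A^{-1}}\le\sqrt{10\psi N/B}\,\gamma_r\le\gamma_r/(2R)$. Hence

$$\gamma_r\le\|H^{r-1}Sw^*\|_{A^{-1}}+\sqrt{3\bar\sigma^2N/n}+\frac1{2R}\sum_{j<r}\gamma_j .$$

Moreover, $\sum_r\|H^{r-1}Sw^*\|_{A^{-1}}^2\le\|w^*\|_S^2$, because $(1-h)\sum_{r=1}^Rh^{2r-2}\le1$ on $[0,1]$. Take Euclidean norms over $r$ and absorb the last term. This yields

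$$\sum_r\gamma_r^2\le8\|w^*\|_S^2+24R\bar\sigma^2N/n. \tag{12}$$

The vectors $\xi_0,\xi_1',\dots,\xi_R'$ are martingale differences. For the terms $\xi_r''$, we use Cauchy–Schwarz. Since $0\le f_j\le f_R$ for $j\le R$,

$$\mathbb EZZ^\top\preceq2\Big[\frac{3\bar\sigma^2}n+\Big(\frac{4\psi}B+\frac R{B^2}\Big)\sum_r\gamma_r^2\Big]Sf_R(S)^2 .$$

The coefficient of $\sum_r\gamma_r^2$ is at most $80\psi R/n$. Substituting (12) and using $\psi R^2N\le n$ completes the proof. ∎

*Proof of Theorem 2.* We have

$$\mathbb E\|\hat w-w^*\|_T^2\le2\|H^Rw^*\|_T^2+2\langle T,\mathbb EZZ^\top\rangle .$$

Apply Theorem 3 and the inequality $\lambda f_R(\lambda)^2\le\min\{1/\lambda,R^2\lambda/\mu^2\}$. Taking the supremum over $\|w^*\|_M\le1$ gives (4).

For the final statement, let $\Pi$ project onto $e_1,\dots,e_{k^*}$. Inverting $S$ only on the range of $\Pi$,

$$\|T^{1/2}\Pi H^RM^{-1/2}\|^2\le\|T^{1/2}\Pi H^RS^{-1/2}\|_F^2\,\|S'\|\le4^{-R}\|S'\|\sum_{i\le k^*}\frac{t_{ii}}{\lambda_i}.$$

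When $4^{-R}\le1/n$, this is absorbed by the effective variance. If $M$ commutes with $S$, then

$$\|T^{1/2}(I-\Pi)H^RM^{-1/2}\|^2\le\|T^{1/2}(I-\Pi)M^{-1/2}\|^2=\|T'_{k^*:d}\| .$$

Combining the two parts proves the claim. ∎

## B Proofs of the Optimality Analysis in Section 5

### B.1 Proof of Corollary 4

We have $N(\rho)\lesssim\rho^{-1/a}$ for $\rho\le1$, and $\kappa\lesssim n^a$. Let $\varepsilon'=\min\{\varepsilon,c\}/4$. Choose a constant $L$ such that $\psi R^3\Gamma\le n^{\varepsilon'}$ for large $n$.

Set $\ell=\min\{k,n^{-\varepsilon'}\sqrt V\}\ge1$ and $\nu=\ell^{-a}$. The memory is $O(Ld+n^{\varepsilon'}\ell^2)=O(V)$, and

$$\mathcal C(\mu,\nu)\lesssim\sup_{\ell\le j\le k}(k/j)^{a/2}j=\max\{k,\ k^{a/2}\ell^{1-a/2}\}.$$

If $a\le2$ or $\ell=k$, the maximum equals $k\le n^{1-\varepsilon}$, so (3) holds. Otherwise

$$n^{\varepsilon'}k^{a/2}\ell^{1-a/2}\le n^{1-(\varepsilon-\varepsilon')a/2},$$

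and (3) holds again.

For the last assertion, $q\le n$ gives $k\le n^{1-\varepsilon}$. If $a>2$, raise $k\le n^{\theta-\varepsilon}q^{1-\theta}$ to the power $1/2+1/a$ and multiply by $k^{1/2-1/a}$. This gives

$$k\le n^{2/a-\varepsilon/2}(qk)^{1/2-1/a}.$$

Since $k\le d$, the first assertion applies with $V=qd$ and $\varepsilon/2$. ∎

### B.2 Proof of Corollary 5

Let $k=n^{1/(sa)}$. The condition on $s$ says that $1/(sa)<\theta$, so Corollary 4 applies with $q=1$. If instead $d\ge k^2$ and $s>1/a$, it applies with $V=d$. Indeed, for $a>2$ we then have $n^{2/a}d^{1/2-1/a}\ge k(n/k)^{2/a}$.

For the upper bound, (4) with $R=1$ is at most a constant times

$$\sum_iu_i^2\Big[\lambda_i^{s-1}\Big(\frac\mu{\lambda_i+\mu}\Big)^2+\frac1n\min\Big\{\frac1{\lambda_i},\frac{\lambda_i}{\mu^2}\Big\}\Big].$$

Recall that $\mu^s=1/n$ and $s\le2$. The bracket is therefore at most $2/(n\lambda_i)$ when $\lambda_i>\mu$, and at most $2\lambda_i^{s-1}$ otherwise. This gives (5).

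For the lower bound, let $F$ in Theorem 1 tend to $ff^\top/\pi^2$, where $\|f\|=1$. The minimax risk is at least

$$\sup_{\|f\|=1}\frac{(f^\top M^{-1/2}u)^2}{f^\top(\pi^2I+nS'/\sigma^2)f}=\sum_i\frac{u_i^2}{\pi^2\lambda_i^{1-s}+n\lambda_i/\sigma^2}.$$

This has the order of (5), uniformly in $u$. ∎

### B.3 Proof of Corollary 6

Take $k=n^{1/b}$, $\mu=k^{-a}$ and $R=1$. If $b>(a+2)/4$, then $1/b<\theta$ and Corollary 4 applies with $q=1$. Otherwise $a>2$, and solving the condition of Corollary 4 for $V$ gives the stated memory.

Since $\|w^*\|_S^2\lesssim1$, Theorem 3 bounds the risk by a constant times

$$\sum_ii^{-b}\min\{1,(i/k)^{2a}\}+\frac{N(\mu)}n\lesssim k^{1-b}+\frac kn\asymp n^{-(b-1)/b}.$$

∎

### B.4 Proof of Theorem 7

Use Gaussian covariates. By induction on $t$, a linear method satisfies $\mathbb Ew_{n+1}-w^*=-p(S)w^*$. Here $p$ is a polynomial independent of $S$, with degree at most $n$ and $p(0)=1$.

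By Jensen's inequality, the worst-case risk is at least

$$\sup_{\|w^*\|_M\le1}(u^\top p(S)w^*)^2=\sum_i\lambda_i^{r+s}p(\lambda_i)^2 .$$

Averaging over $\vartheta\in[0,1]$ and changing variables gives

$$\frac1a\int_{(d+1)^{-a}}^1\lambda^{\chi-1}p(\lambda)^2\,d\lambda. \tag{13}$$

Let $\mathcal I=\int_0^1\lambda^{\chi-1}p(\lambda)^2d\lambda$. The orthonormal polynomials for this weight are

$$\pi_j(\lambda)=\sqrt{2j+\chi}\;P_j^{(\chi-1,0)}(1-2\lambda),$$

where $P_j^{(\chi-1,0)}$ is a Jacobi polynomial. They satisfy $\pi_j(\lambda)^2\lesssim(j+1)^{2\chi-1}$ for $0\le\lambda\le(j+1)^{-2}$ (Szegő, 1975, equation (4.3.3) and Theorem 7.32.2).

Expanding $p$ in this basis and applying Cauchy–Schwarz gives

$$p(\lambda)^2\lesssim n^{2\chi}\mathcal I\qquad\text{for }0\le\lambda\le(n+1)^{-2}.$$

At $\lambda=0$, this shows that $\mathcal I\gtrsim n^{-2\chi}$. It also bounds the integral over $[0,(d+1)^{-a}]$ by a constant times $(n^2d^{-a})^\chi\mathcal I$, which is at most $\mathcal I/2$ when $d/n^{2/a}$ is large enough.

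Thus (13) is $\gtrsim n^{-2\chi}$, and some $\vartheta$ attains at least this average. ∎
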